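# A short proof of Henrion's condition for global solutions in three-way data analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Henrion showed that a real core array of order (2,2,2) globally maximizes its leading squared entry under orthogonal transformations, provided that the three entries adjacent to the leading one vanish and the leading square is at least nine times every other square. We prove this theorem by a single chain of inequalities, which uses only that the scalar product of two unit vectors is at most one. A separate argument determines the best possible constant for real three-way cores of any order (at least two in each mode) under the corresponding zero conditions. It proves the values 5 for order (2,2,2) and 25 for order (3,3,3), which Henrion had reported on numerical grounds.

## 1. INTRODUCTION

Fitting a one-component PARAFAC model to a three-way array $\mathbf X$ and making one entry of a Tucker3 core as large as possible both lead to the problem

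$$\max\left\{\left[(\operatorname{vec}\mathbf X)^{\mathrm T}(\mathbf p\otimes\mathbf q\otimes\mathbf r)\right]^2 \;\middle|\; \|\mathbf p\|=\|\mathbf q\|=\|\mathbf r\|=1\right\} \tag{1}$$

Alternating algorithms for (1) may stop at saddle points or at local solutions, so it is useful to have a test which certifies a global one. Such a test was given for arrays of order (2,2,2) by Henrion in Theorem 1 of Reference [1]. His proof squares a sum of five terms, bounds each of the ten resulting cross products by a suitably chosen pair of squares, and collects the coefficients from a table. We show that the squaring, and with it the table, can be avoided.

Two other lines of work lead to the same theorem. The first concerns trilinear forms on two-dimensional Hilbert spaces, whose unit ball was studied by Grząślewicz and John [2] in the real case and by Cobos, Kühn and Peetre [3] in the complex case. Reference [4] treats the quaternionic case by means of a quadratic form. In this literature, real forms of norm one are characterized by a cubic inequality in their coefficients. We recall this criterion from memory and have not compared the original proofs. The special case that we need in Section 3.2 is proved there in full and is not claimed as new. A related necessary condition for three-qubit states is due to Tamaryan [5].

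The second line concerns the tensor nuclear norm. In the proof of Lemma 1 of Reference [6], Yuan and Zhang show that non-negative unit vectors in $\mathbb R^2$ satisfy

$$2p_1q_1r_1+p_1q_2r_2+p_2q_1r_2+p_2q_2\le 2 \tag{2}$$

Henrion's theorem can be deduced from (2). Their derivation of (2) uses a change of variables, a Lagrange multiplier argument and a further maximization. Our proof needs none of these steps and yields (2) as well. It shares the leading term equally among the three pairs of modes. To our recollection, an averaging over pairs of modes also occurs in Reference [7], for a different inequality.

The paper is organized as follows. Section 2 fixes the notation, and Section 3.1 contains the complete proof of Henrion's theorem. Section 3.2, which is not needed for that proof, determines the best constant. Section 3.3 gives an example and the translation to PARAFAC.

## 2. CORE TRANSFORMATIONS AND THE 'LEADING-ENTRY' CRITERION

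Let $\mathbf C$ be a real core array of order $(s_1,s_2,s_3)$. Its *orbit* consists of all arrays $\tilde{\mathbf C}$ with entries

$$\tilde c_{ijk}=\sum_{\alpha=1}^{s_1}\sum_{\beta=1}^{s_2}\sum_{\gamma=1}^{s_3}p_{\alpha i}\,q_{\beta j}\,r_{\gamma k}\,c_{\alpha\beta\gamma} \tag{3}$$

where $\mathbf P$, $\mathbf Q$ and $\mathbf R$ are orthogonal matrices. The *leading-entry criterion* is $\lambda(\mathbf C)=\max c_{ijk}^2$. The *leading-pair ratio* $\pi(\mathbf C)$ is the largest squared entry divided by the second largest, with $\pi(\mathbf C)=\infty$ if the latter is zero.

Permutation matrices are orthogonal, so reordering the indices within each mode changes neither the orbit nor $\lambda$ nor $\pi$. We therefore assume throughout that $\lambda(\mathbf C)=c_{111}^2$. The necessary conditions for a global maximum, numbered (9) in Reference [1], then read

$$c_{\alpha11}=c_{1\beta1}=c_{11\gamma}=0\qquad(\alpha,\beta,\gamma\neq1) \tag{4}$$

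Furthermore, $\mathbf C$ is a global maximizer of $\lambda$ on its orbit exactly when every entry (3) satisfies $|\tilde c_{ijk}|\le|c_{111}|$.

## 3. GLOBAL SOLUTIONS

### 3.1. Henrion's sufficient condition

**Theorem 1** (Henrion [1])

A real core $\mathbf C$ of order (2,2,2) which satisfies (4) and $\pi(\mathbf C)\ge9$ is a global maximizer of $\lambda$ on its orbit.

*Proof*

Fix an entry (3) and put $p_\alpha:=|p_{\alpha i}|$, $q_\beta:=|q_{\beta j}|$ and $r_\gamma:=|r_{\gamma k}|$. Then $\mathbf p,\mathbf q,\mathbf r$ are non-negative unit vectors in $\mathbb R^2$, so their components and mutual scalar products lie in $[0,1]$.

By (4), the only entries besides $c_{111}$ that can be non-zero are $c_{122}$, $c_{212}$, $c_{221}$ and $c_{222}$. Each has modulus at most $|c_{111}|/3$. Hence $3|\tilde c_{ijk}|\le|c_{111}|\,F$, where

$$\begin{aligned}
F&:=3p_1q_1r_1+p_1q_2r_2+p_2q_1r_2+p_2q_2r_1+p_2q_2r_2\\
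&=p_1(\mathbf q^{\mathrm T}\mathbf r)+q_1(\mathbf p^{\mathrm T}\mathbf r)+r_1(\mathbf p^{\mathrm T}\mathbf q)+p_2q_2r_2\\
&\le p_1+q_1+1+p_2q_2\\
&=2+\mathbf p^{\mathrm T}\mathbf q-(1-p_1)(1-q_1)\;\le\;3
\end{aligned}$$

Thus $|\tilde c_{ijk}|\le|c_{111}|$. ■

The proof shows where the constant $9=3^2$ comes from. The leading term is split into three equal parts, and each part completes one scalar product. The same steps give (2), whose left-hand side is

$$p_1(\mathbf q^{\mathrm T}\mathbf r)+q_1(\mathbf p^{\mathrm T}\mathbf r)+p_2q_2\le p_1+q_1+p_2q_2\le2$$

### 3.2. The best possible constant

Reference [1] reports from numerical optimization that 9 may be lowered to 5, and that 25 suffices for order (3,3,3). To find the exact values we use the following special case of the norm criterion mentioned in Section 1.

**Lemma 1**

Let $a_1,a_2,a_3,d>0$ satisfy $a_1^2+a_2^2+a_3^2+d^2+2a_1a_2a_3=1$. Then the maximum of

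$$g(\mathbf p,\mathbf q,\mathbf r):=p_1q_1r_1+a_1p_1q_2r_2+a_2p_2q_1r_2+a_3p_2q_2r_1+d\,p_2q_2r_2$$

over unit vectors in $\mathbb R^2$ equals one, and it is attained at vectors with positive components.

*Proof*

Since $a_1<1$, we may put $\sigma:=\sqrt{1-a_1^2}>0$ and

$$L:=q_1r_1+a_1q_2r_2,\qquad
\mathbf y:=\begin{pmatrix}q_1r_2-a_1q_2r_1\\ \sigma q_2r_1\\ \sigma q_2r_2\end{pmatrix},\qquad
\mathbf h:=\begin{pmatrix}a_2\\ (a_3+a_1a_2)/\sigma\\ d/\sigma\end{pmatrix}$$

Expanding gives $g=p_1L+p_2\,\mathbf h^{\mathrm T}\mathbf y$, as well as

$$L^2+\|\mathbf y\|^2=\|\mathbf q\|^2\|\mathbf r\|^2=1,\qquad
\|\mathbf h\|^2=\frac{a_2^2+a_3^2+d^2+2a_1a_2a_3}{1-a_1^2}=1$$

By the Cauchy–Schwarz inequality, $g^2\le L^2+(\mathbf h^{\mathrm T}\mathbf y)^2\le L^2+\|\mathbf y\|^2=1$.

For equality, let $\mathbf q$ and $\mathbf r$ be the normalizations of $(a_2+a_1a_3,\,d)^{\mathrm T}$ and $(a_3+a_1a_2,\,d)^{\mathrm T}$ respectively. Then $\mathbf y$ equals $d\sigma^2\mathbf h$ up to the positive normalizing factors, so $\mathbf h^{\mathrm T}\mathbf y=\|\mathbf y\|>0$. The unit vector $\mathbf p:=(L,\|\mathbf y\|)^{\mathrm T}$ has positive components and gives $g=1$. ■

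Now let $s_1,s_2,s_3\ge2$, and set

$$m_i:=s_i-1,\qquad M:=m_1m_2m_3,\qquad K:=m_1m_2+m_1m_3+m_2m_3+M$$

Denote by $\pi^*$ the positive solution of

$$\pi^*=K+2M/\sqrt{\pi^*} \tag{5}$$

It exists and is unique, because the left-hand side increases from $0$ to $\infty$ while the right-hand side decreases from $\infty$ to $K$.

**Theorem 2**

Let $s_1,s_2,s_3\ge2$. A real core $\mathbf C$ of order $(s_1,s_2,s_3)$ which satisfies (4) and $\pi(\mathbf C)\ge\pi^*$ is a global maximizer of $\lambda$ on its orbit. For every $\rho$ with $1<\rho<\pi^*$, some core of this order satisfies (4) and $\pi(\mathbf C)=\rho$ but is not a global maximizer.

*Proof*

Put $t:=1/\sqrt{\pi^*}$ and

$$a_1:=t\sqrt{m_2m_3},\qquad a_2:=t\sqrt{m_1m_3},\qquad a_3:=t\sqrt{m_1m_2},\qquad d:=t\sqrt M$$

The hypothesis of Lemma 1 becomes $Kt^2+2Mt^3=1$, which is (5).

Fix an entry (3), and put $p_1:=|p_{1i}|$ and $p_2:=\big(\sum_{\alpha\ge2}p_{\alpha i}^2\big)^{1/2}$. Then $\mathbf p$ is a unit vector in $\mathbb R^2$, and the Cauchy–Schwarz inequality gives $\sum_{\alpha\ge2}|p_{\alpha i}|\le\sqrt{m_1}\,p_2$. Define $\mathbf q$ and $\mathbf r$ in the same way.

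Apart from $c_{111}$, every non-zero entry of $\mathbf C$ has at least two indices different from 1 and has modulus at most $t|c_{111}|$. Grouping the terms of (3) according to which indices equal 1, we obtain

$$|\tilde c_{ijk}|\le|c_{111}|\,g(\mathbf p,\mathbf q,\mathbf r)\le|c_{111}|$$

This proves the first assertion.

For the second, let $c_{111}=1$, impose (4), and give all remaining entries the value $\tau:=1/\sqrt\rho$, so that $t<\tau<1$. Take positive maximizers $\mathbf p,\mathbf q,\mathbf r$ from Lemma 1. Choose an orthogonal $\mathbf P$ with first column $(p_1,p_2/\sqrt{m_1},\dots,p_2/\sqrt{m_1})^{\mathrm T}$, and choose $\mathbf Q$ and $\mathbf R$ analogously. Since $g(\mathbf p,\mathbf q,\mathbf r)=1$ and $p_1q_1r_1<1$, formula (3) yields

$$\tilde c_{111}=p_1q_1r_1+\frac{\tau}{t}\,(1-p_1q_1r_1)>1$$

Hence $\mathbf C$ is not a global maximizer. ■

For order (2,2,2), equation (5) reads $\pi^*=4+2/\sqrt{\pi^*}$. Thus $\pi^*>4$, and consequently $\pi^*<5$; its value is approximately $4.903$. For order (3,3,3) it reads $\pi^*=20+16/\sqrt{\pi^*}$, with solution $\pi^*=12+8\sqrt2<25$. Both numerical statements of Reference [1] follow.

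### 3.3. An example and the translation to PARAFAC

For $0<\tau<1$, consider the core

$$\mathbf C_\tau=\left(\begin{array}{cc|cc}c_{111}&c_{112}&c_{211}&c_{212}\\c_{121}&c_{122}&c_{221}&c_{222}\end{array}\right)=\left(\begin{array}{cc|cc}1&0&0&\tau\\0&\tau&\tau&\tau\end{array}\right)$$

Theorem 1 certifies a global maximum for $\tau\le1/3$. Theorem 2 and its proof show that $\mathbf C_\tau$ is a global maximizer exactly when $\tau\le1/\sqrt{\pi^*}\approx0.4516$. At $\tau=1/2$, for instance, taking $(0.8,\,0.6)^{\mathrm T}$ as the first column of all three transformation matrices gives $\tilde c_{111}=1.052$.

As observed in Reference [1], results of this kind also certify PARAFAC solutions. Given a data array $\mathbf X$ and unit vectors $\mathbf p,\mathbf q,\mathbf r$, complete these vectors to orthogonal matrices having them as first columns, and transform $\mathbf X$ by (3) into an array $\mathbf C$. Then

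$$\min_{\beta\in\mathbb R}\|\operatorname{vec}\mathbf X-\beta\,\mathbf p\otimes\mathbf q\otimes\mathbf r\|^2=\|\operatorname{vec}\mathbf X\|^2-c_{111}^2$$

with the minimum attained at $\beta=c_{111}$. If $c_{111}$ is the leading entry and $\mathbf C$ satisfies the sufficient condition of Theorem 1 or Theorem 2, then $(\mathbf p,\mathbf q,\mathbf r)$ solves (1). In that case $c_{111}\,\mathbf p\otimes\mathbf q\otimes\mathbf r$ is a globally best one-component approximation of $\mathbf X$.
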